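# Likelihood inference for the multivariate skew-normal distribution near normality

Claude

*Autonomous unpublished manuscript*

**Summary**

Azzalini & Capitanio (1999) tested normality within the $k$-dimensional skew-normal family by referring the likelihood ratio statistic $W$ to $\chi^2_k$, and they asked for a multivariate centred parametrization. We show that for $k\ge2$ this reference distribution is wrong, and that no reparametrization makes the model regular at normality. We then develop the theory which holds instead, for samples of size $n$ with $k=o(n)$ and index of skewness $\gamma=O\{(k/n)^{1/2}\}$.

For fixed $k$, the null limit of $W$ is the squared maximum of a Gaussian cubic form. If $k\to\infty$, then $W/k\to2.746$ under normality, and there is a sharp transition at $n\gamma^2/k=8.73$. Below it, no test or estimator can detect or locate skewness of unknown direction. Above it, the correctly calibrated test is consistent, and maximum likelihood estimates the direction with the best possible mean cubed correlation.

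## 1 Introduction

A parametric extension of the normal family is often used to decide whether data depart from normality, and in which direction. For the skew-normal family this question is asked exactly where standard likelihood theory fails, since the information matrix is singular at $\alpha=0$.

In the scalar case the difficulty is well understood. The centred parametrization of Azzalini (1985) removes the singularity, and the likelihood ratio statistic is asymptotically $\chi^2_1$; see Rotnitzky *et al.* (2000), Chiogna (2005) and Hallin & Ley (2014).

In the multivariate case, Azzalini & Capitanio (1999, section 7.1) used the analogous $\chi^2_k$ calibration. They listed more accurate standard errors and a centred parametrization among their open problems. Arellano-Valle & Azzalini (2008) later defined multivariate centred parameters, and Ley & Paindaveine (2010) characterized the singularity. These results do not give the distribution of the likelihood ratio, nor do they say what can be estimated when there are many variables.

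The present paper answers both questions when $k=o(n)$ and the skewness is of order $(k/n)^{1/2}$, which is the order at which it becomes visible. Specifically, we obtain:

(a) an approximation of the likelihood by a Gaussian cubic form on the sphere, valid throughout this range;

(b) the null distribution of the likelihood ratio for fixed $k$, and the impossibility of a regular parametrization;

(c) explicit limits for the likelihood ratio and the maximum likelihood estimate (MLE) as $k\to\infty$;

(d) matching bounds for all other tests and estimators.

The cubic form itself is not new. For fixed $k$ it describes the maximal projected skewness of Malkovich & Afifi (1973); see Baringhaus & Henze (1991) and Kuriki & Takemura (2001). For large $k$ it is the spherical 3-spin glass (Auffinger *et al.*, 2013) and, with a signal added, the spiked tensor model (Montanari & Richard, 2014). Our numerical constants come from that literature, chiefly Jagannath *et al.* (2020).

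Our contribution is to prove that this model governs the skew-normal likelihood, with all $k(k+5)/2$ parameters unknown, as soon as $n/k\to\infty$. The sample may therefore be much smaller than the number of parameters. In part of this range the usual expansion in sample moments is false.

Section 2 collects known facts. Sections 3 and 4 establish the approximation, and sections 5 and 6 apply it in fixed and in increasing dimension.

## 2 The skew-normal likelihood

### 2.1 Definitions and canonical form

Let $y_1,\dots,y_n$, with $n>k$, be independent observations from $\mathrm{SN}_k(\xi,\Omega,\alpha)$, whose density is
$$2\phi_k(y-\xi;\Omega)\,\Phi\{\eta^\top(y-\xi)\},\qquad \eta=\omega^{-1}\alpha .$$
Here $\omega$ is the diagonal matrix of the square roots of the diagonal of $\Omega$. Denote the mean by $\mu$, the variance matrix by $\Sigma$, and the index of skewness of $\eta^\top y_1$ by $\gamma\ge0$, with $\gamma=0$ if $\eta=0$. Thus $\gamma^2$ is Mardia's index. With $\ell$ the loglikelihood, write
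$$W=2\Big(\sup\ell-\sup_{\alpha=0}\ell\Big).$$
By the MLE we always mean a global maximizer.

Put $x_i=\Sigma^{-1/2}(y_i-\mu)$, and let $\theta$ be the unit vector along $\Sigma^{1/2}\eta$, chosen arbitrarily if $\eta=0$. By the canonical form of Azzalini & Capitanio (1999), the component of $x$ orthogonal to $\theta$ is standard normal and independent of $\theta^\top x$. Since $W$ is affine invariant, its distribution depends only on $(n,k,\gamma)$.

Let $Z\sim N(0,1)$, and let $V$ be an independent standardized half-normal variable. For every unit vector $u$,
$$u^\top x\overset d=c_uV+(1-c_u^2)^{1/2}Z,\qquad c_u=c\,u^\top\theta,\qquad \gamma=c^3\,\mathbb EV^3. \tag{1}$$

We need two consequences of (1). First, if $|f^{(4)}|\le D$, then
$$\mathbb Ef(u^\top x)-\mathbb Ef(Z)=\tfrac16\gamma(u^\top\theta)^3f'''(0)+O(D\gamma). \tag{2}$$
To see this, expand in $c_uV$ to third order, and subtract the same expansion with $V$ replaced by a standard normal variable.

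Secondly, let $p_\gamma$ be the density of $\theta^\top x$ and $H_j$ the Hermite polynomials, so that $H_3(t)=t^3-3t$. For some $c>0$ we have $p_\gamma/\phi\in L^2(\phi)$, and (1) gives $\mathbb EH_j(\theta^\top x)=c^j\,\mathbb EH_j(V)$. Hence, as $\gamma\to0$,
$$p_\gamma/\phi=1+\sum_{j\ge3}\frac{c^j\,\mathbb EH_j(V)}{j!}H_j=1+\tfrac16\gamma H_3+O(\gamma^{4/3})\quad\text{in }L^2(\phi). \tag{3}$$

Our standing assumption, as $n\to\infty$ with $k$ and $\gamma$ depending on $n$, is
$$\varepsilon=(k/n)^{1/2}\to0,\qquad \frac{n\gamma^2}{6k}\to\lambda^2,\qquad 0\le\lambda<\infty. \tag{R}$$
This includes fixed $k$ and exact normality. Constants $C$ do not depend on $n$ or $k$.

### 2.2 Reduction to projections

Write $\zeta_0=\log(2\Phi)$. For a unit vector $u$, let $\bar x_u$ and $s_u^2$ be the sample mean and variance of the $u^\top x_i$, with divisor $n$. Put $z_i(u)=(u^\top x_i-\bar x_u)/s_u$ and
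$$L(u,a,r)=\sum_i\zeta_0\{a(z_i(u)+r)\}-\tfrac n2\log(1+r^2),\qquad L^*(u,a)=\max_rL(u,a,r).$$

**Proposition 1.** *Let $S$ be the sample variance matrix. The profile loglikelihood at a value $\eta$, minus the maximized normal loglikelihood, is $L^*(u,a)$, where $u$ is the direction of $\Sigma^{1/2}\eta$ and $a^2=\eta^\top S\eta$. Hence $W=2\sup_{u,\,a\ge0}L^*(u,a)$.*

*Proof.* Put $d=\bar y-\xi$. As in Azzalini & Capitanio (1999), maximization over $\Omega$ gives $\hat\Omega=S+dd^\top$. The difference of loglikelihoods is then
$$-\tfrac n2\log(1+d^\top S^{-1}d)+\sum_i\zeta_0\{\eta^\top(y_i-\bar y)+\eta^\top d\}.$$
For $a>0$, the minimum of $d^\top S^{-1}d$ subject to $\eta^\top d=ar$ is $r^2$. For $a=0$ both quantities in the statement vanish. ∎

### 2.3 The Gaussian cubic form

Let $g$ be a $k\times k\times k$ array of independent $N(0,1)$ variables. On the unit sphere define
$$G(u)=\sum_{i,j,l}g_{ijl}u_iu_ju_l,\qquad M_k(\lambda)=\max_u\{k^{-1/2}G(u)+\lambda(u^\top\theta)^3\}.$$
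The covariance of $G(u)$ and $G(v)$ is $(u^\top v)^3$.

Let $q_c\approx0.6450$ be the root in $(\frac12,1)$ of $q^2/\{3(1-q)\}+q+\log(1-q)=0$, and put $\lambda_c^2=1/\{3q_c(1-q_c)\}$. Define
$$q(\lambda)=\begin{cases}0&(\lambda<\lambda_c),\\ \frac12+\frac12\{1-4/(3\lambda^2)\}^{1/2}&(\lambda\ge\lambda_c),\end{cases}\qquad \Lambda(\lambda)=\frac{(3-2\bar q)^2}{3(1-\bar q)},$$
where $\bar q=\max\{q(\lambda),q_c\}$. Numerically, $6\lambda_c^2\approx8.73$ and $\Lambda(0)\approx2.746$. Using $3\lambda^2q(1-q)=1$ above $\lambda_c$, one finds
$$\frac{\mathrm d}{\mathrm d\lambda}\Lambda(\lambda)^{1/2}=q(\lambda)^{3/2}\qquad(\lambda\ne\lambda_c). \tag{4}$$

We shall use three known results, all for $k\to\infty$.

**(K1)** For every $\lambda\ge0$, $M_k(\lambda)^2\to\Lambda(\lambda)$ in probability (Jagannath *et al.*, 2020).

**(K2)** Let $\theta$ be uniform on the sphere, let $Y_s=(sk)^{1/2}\theta^{\otimes3}+g$, and put $Q_k(s)=\mathbb E\|\mathbb E(\theta^{\otimes3}\mid Y_s)\|^2$. Then $Q_k(\lambda^2)\to q(\lambda)^3$ for $\lambda\ne\lambda_c$ (Lesieur *et al.*, 2017; Jagannath *et al.*, 2020).

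**(K3)** With $c_*=q_c\{3(1-q_c)\}^{-1/2}$, the variable $c_*k\{M_k(0)-\Lambda(0)^{1/2}\}+\frac12\log k$ converges in law to a standard Gumbel variable plus a constant (Subag & Zeitouni, 2017).

## 3 Expansion of the loglikelihood

### 3.1 Two lemmas

Let $\kappa_j$ be the $j$-th derivative of $\zeta_0$ at 0. With $b=(2/\pi)^{1/2}$ we have $\kappa_1=b$, $\kappa_2=-b^2$ and $\kappa_3=2b^3-b>0$. Put
$$\rho(t)=\zeta_0(t)-bt+\tfrac12b^2t^2 .$$
The functions $1+\zeta_0''$, $\zeta_0'''$ and $\zeta_0^{(4)}$ are cumulants of a truncated normal law. That law is log-concave with variance at most 1, so they are bounded. Therefore
$$|\rho'(t)|\le C\min(t^2,|t|),\qquad |\rho'(t)-\tfrac12\kappa_3t^2|\le C|t|^3 . \tag{5}$$
Thus $\rho$ is cubic near the origin, but at most quadratic in the tails. This is what allows $k$ to be almost as large as $n$.

Write $\mathbb Df(x)=n^{-1}\sum_if(x_i)-\mathbb Ef(x)$ and $\tilde x=(x^\top,1)^\top$. Both of the following lemmas are proved in the appendices.

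**Lemma 2.** *Suppose that $|f'(t)|\le B(1+|t|)$, and that $\|f'(w^\top\tilde x)\|_8\le\sigma$ for $\|w\|\le K$. Then*
$$\mathbb E\sup\big|\mathbb Df(w^\top\tilde x)-\mathbb Df(v^\top\tilde x)\big|\le C_K\,\delta^{1/2}(\sigma\varepsilon+B\varepsilon^2),$$
*where the supremum is over $\|w\|,\|v\|\le K$ with $\|w-v\|\le\delta$.*

Taking $v=0$ bounds the process itself. In particular, $f(t)=t$ and $f(t)=t^2$ give
$$\sup_u(|\bar x_u|+|s_u-1|)=O_p(\varepsilon). \tag{6}$$

**Lemma 3.** *Let $m(a,r)=\mathbb E\zeta_0\{a(Z+r)\}-\frac12\log(1+r^2)$. Then $m<0$ except at $(0,0)$. Near that point $\partial^2m/\partial r^2\le-\frac12$, and*
$$\max_rm(a,r)=-\tfrac1{12}\kappa_3^2a^6+O(a^8).$$
*The maximizer has the form $r(a)=ba+\frac12\kappa_3a^3+O(a^5)$, and the same expansion of $m$ holds at every $r$ of this form.*

### 3.2 The quadratic approximation

Put $A=\varepsilon^{1/3}$, and define
$$f_n(t)=\frac{\rho(At)}{\varepsilon},\qquad h_n(t)=\frac{6f_n(t)}{\kappa_3}-3t,$$
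$$T(u)=\frac{\mathbb Dh_n(u^\top x)}{6^{1/2}\varepsilon},\qquad U(u)=T(u)+\lambda(u^\top\theta)^3 .$$
The function $h_n$ is a damped version of $H_3$. By (5), Lemma 2 applies to $f_n$ and $h_n$ with $\sigma=O(1)$ and $B=O(1/A)$. Since $\varepsilon/A\to0$, the process $T$ is bounded and equicontinuous in mean, uniformly in $n$.

**Proposition 4.** *Assume (R), and put $\beta=\kappa_3a^3/(6^{1/2}\varepsilon)$.*

*(a) The probability that $L^*(u,a)<0$ for all $u$ and all $\beta>K$ tends to 1 as $n\to\infty$ and then $K\to\infty$.*

*(b) Uniformly in $u$ and in bounded $\beta\ge0$,*
$$k^{-1}L^*(u,a)=\beta U(u)-\tfrac12\beta^2+o_p(1).$$

*Proof.* We first exclude $(a,r)$ outside a fixed neighbourhood of the origin. If $|r|>2$, then $L/n\le\log2-\frac12\log5<0$.

Half-spaces have Vapnik–Chervonenkis dimension $k+1=o(n)$. Together with (3) and (6), this shows that the empirical distribution function of the $z_i(u)$ converges to $\Phi$ in probability, uniformly in its argument and in $u$. The function $\max(\zeta_0,-N)$ is bounded and monotone. Hence, for each $N$,
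$$L/n\le\mathbb E\max[\zeta_0\{a(Z+r)\},-N]-\tfrac12\log(1+r^2)+o_p(1)$$
uniformly. The deterministic part is continuous on the compact set $[0,\infty]\times[-2,2]$. It decreases to $m$ as $N\to\infty$, with $m=-\infty$ at $a=\infty$. By Lemma 3 and compactness, $L/n$ is below a negative constant outside the neighbourhood, with probability tending to 1.

Now take $(a,r)$ in a small neighbourhood of the origin. The $z_i(u)$ have mean exactly 0 and variance exactly 1, so
$$L/n=m(a,r)+\Delta,\qquad\Delta=n^{-1}\sum_i\rho\{a(z_i+r)\}-\mathbb E\rho\{a(Z+r)\}. \tag{7}$$
Write $z_i+r=w^\top\tilde x_i$, where $w=(u^\top/s_u,\ r-\bar x_u/s_u)^\top$. We claim that, uniformly,
$$\Delta=\mathbb D\rho(aw^\top\tilde x)+\tfrac16\kappa_3a^3\{\gamma(u^\top\theta)^3-3\bar x_u\}+O_p\{a^3\varepsilon(a+|r|+\varepsilon)\}, \tag{8}$$
where $w$ is held fixed in expectations.

Indeed, by (2), replacing $u^\top x$ by $Z$ in $\mathbb E\rho(aw^\top\tilde x)$ accounts for the term in $\gamma$. It remains to expand $\mathbb E\rho[a\{(1+e_2)Z+r+e_1\}]$ in $e_1=-\bar x_u/s_u$ and $e_2=1/s_u-1$. By (5), its gradient at the origin is $(\frac12\kappa_3a^3,0)+O\{a^3(a+|r|)\}$, and its second derivatives are $O(a^3)$. With (6), this proves (8).

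For $d\ge A$, Lemma 2 applied to $t\mapsto\rho(dt)$ gives
$$\mathbb E\sup_{a\le d,\ \|w\|\le2}|\mathbb D\rho(aw^\top\tilde x)|\le C(d^3\varepsilon+d^2\varepsilon^2)\le Cd^3\varepsilon .$$
The other terms of (8) are $O_p(a^3\varepsilon)$, while $m\le-a^6/C$. Apply Markov's inequality on the shells $d/2<a\le d$, for $d=2^jK'A$. The probabilities that the first term of (8) exceeds $a^6/(2C)$ sum to $O(K'^{-3})$. This proves (a).

For (b), put $a=At$ with $t$ bounded. Then $\Delta=O_p(\varepsilon^2)$, so by Lemma 3 the maximizing $r$ is $r(a)+O_p(\varepsilon)$. For such $r$ we have $w=(u^\top,0)^\top+o_p(1)$, and equicontinuity gives
$$\mathbb D\rho(aw^\top\tilde x)=\varepsilon\,\mathbb Df_n(tu^\top x)+o_p(\varepsilon^2).$$
For fixed $t$, the function $f_n(t\,\cdot)-t^3f_n$ satisfies Lemma 2 with $\sigma=O(A)$ and $B=O(1/A)$. Hence $\mathbb Df_n(tu^\top x)=t^3\,\mathbb Df_n(u^\top x)+o_p(\varepsilon)$, and equicontinuity makes this uniform in $t$.

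Substitution in (8) gives $\Delta/\varepsilon^2=\beta U(u)+o_p(1)$. Finally, $\max_rm/\varepsilon^2=-\beta^2/2+o(1)$ by Lemma 3. ∎

## 4 Gaussian approximation

The next step uses Lindeberg's replacement argument, applied to a smoothed maximum as in Chatterjee (2006). For $\tau>0$ and a finite non-zero measure $\nu$ on the sphere, put
$$F(f)=\frac1{\tau k}\log\int e^{\tau kf(u)}\,\nu(\mathrm du).$$

**Proposition 5.** *Assume (R), and let the first three derivatives of $\varphi$ be bounded. For fixed $\tau$, uniformly in $\nu$,*
$$\mathbb E\varphi\{F(T)\}-\mathbb E\varphi\{F(k^{-1/2}G)\}\to0. \tag{9}$$
*Moreover, for every fixed real $s$,*
$$\mathbb E\varphi\Big[\max_u\{T(u)+s(u^\top\theta)^3\}\Big]-\mathbb E\varphi\{M_k(s)\}\to0. \tag{10}$$

*Proof.* Let $h^N(t)=H_3(t)\chi(t/N)$, where $\chi$ is smooth, compactly supported and equal to 1 on $[-1,1]$. Put
$$X_i(u)=6^{-1/2}\{h^N(u^\top x_i)-\mathbb Eh^N(u^\top x)\},\qquad T^N=(nk)^{-1/2}\sum_iX_i .$$
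Below, $\delta_N$ denotes quantities tending to 0 as $N\to\infty$. By (5), Lemma 2 applies to $h_n-h^N$ with $\sigma\le\delta_N+o(1)$ and $B=O(1/A)$. Hence $\mathbb E\sup|T-T^N|\le\delta_N+o(1)$. Since $F$ is 1-Lipschitz in the supremum norm, we may work with $T^N$. By (3), the covariance function of $X_i$ is uniformly within $\delta_N+o(1)$ of $(u^\top v)^3$.

Replace the $X_i$ one at a time by independent copies $G_i$ of $G$. At a given step, let $f$ be the scaled sum of the other terms, and consider
$$t\mapsto\varphi\big[F\{f+t(nk)^{-1/2}X\}\big],\qquad X=X_i\text{ or }G_i .$$
Let $\langle\cdot\rangle_t$ denote the mean under the probability measure proportional to the integrand of $F$. The $j$-th derivative of $F$ in $t$ is $(\tau\varepsilon)^j/(\tau k)$ times the $j$-th cumulant of $X(u)$ under this measure.

Expand the displayed function at $t=0$. The measure $\langle\cdot\rangle_0$ is independent of $X$, so the first-order terms have mean 0. The second-order terms involve only the covariance of $X$, so their means differ by at most $C_\tau\{\delta_N+o(1)\}\varepsilon^2/k$.

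The third derivative is at most $C_\tau\langle|X|^3\rangle_t\,\varepsilon^3/k$ in absolute value. By Jensen's inequality,
$$\langle|X|^3\rangle_t\le\big\langle|X|^3e^{t\tau\varepsilon X}\big\rangle_0\,\big\langle e^{-t\tau\varepsilon X}\big\rangle_0 .$$
This has bounded mean for fixed $N$, because each $X(u)$ is bounded or standard normal.

Summing over $i$ and using $n\varepsilon^2=k$, the total error is at most $C_\tau\{\delta_N+o(1)\}+C_{\tau,N}\,\varepsilon$. Let $n\to\infty$ and then $N\to\infty$ to obtain (9).

For (10), take $\nu(\mathrm du)=e^{\tau ks(u^\top\theta)^3}\mathrm du$, where $\mathrm du$ is the uniform probability measure. A cap of radius $\delta<1$ has measure at least $(\delta/3)^k$. By Lemma 2, the maximum therefore exceeds $F(T)$ by at most $C\delta^{1/2}+\tau^{-1}\log(3/\delta)$ in mean, and it is never smaller. The same holds for $k^{-1/2}G$, by Gaussian chaining. Let $\tau\to\infty$ and then $\delta\to0$. ∎

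We can now state the main approximation.

**Theorem 6.** *Assume (R). With probability tending to 1 the MLE is finite. Its index of skewness $\hat\gamma$ satisfies $W=n\hat\gamma^2/6+o_p(k)$, and for every bounded Lipschitz $\varphi$,*
$$\mathbb E\varphi(W/k)-\mathbb E\varphi\{M_k(\lambda)^2\}\to0 .$$

*Proof.* Since $L^*(u,0)=0$, Proposition 4(a) confines the maximization to a compact set. Proposition 4(b) then gives
$$\hat\beta=(\max U)_++o_p(1),\qquad W/k=(\max U)_+^2+o_p(1). \tag{11}$$
The fitted canonical shape parameter is $(\hat\eta^\top\hat\Omega\hat\eta)^{1/2}=\hat a(1+\hat r^2)^{1/2}$. Hence $\hat\gamma=\kappa_3\hat a^3\{1+o_p(1)\}$, and $n\hat\gamma^2/(6k)=\hat\beta^2+o_p(1)$. The last assertion follows from (10), tightness and $M_k(\lambda)\ge0$. ∎

The damping in $h_n$ cannot be dispensed with. Under normality, the direction $u=x_1/\|x_1\|$ has sample skewness of order $k^{3/2}/n$ when $n^{1/2}\ll k\ll n$. This is much larger than $\varepsilon$. In that range the maximal sample skewness is driven upwards by a single observation, while $\hat\gamma$ still obeys Theorem 6.

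## 5 Statistical issues in fixed dimension

### 5.1 The test for normality

**Corollary 7.** *For fixed $k$ and normal data, $W$ converges in law to $W_\infty=\max_uG(u)^2$. As $t\to\infty$,*
$$\mathbb P(W_\infty>t)\sim3^{(k-1)/2}\,\mathbb P(\chi^2_k>t).$$

*Proof.* The limit follows from Theorem 6, since $G$ is odd.

For the tail we use the leading term of the tube formula (Sun, 1993; Kuriki & Takemura, 2001). It concerns a compact smooth manifold of dimension $k-1$, without boundary, embedded in a unit sphere. The probability that the largest projection of a standard normal vector on it exceeds $t^{1/2}$ is asymptotic to $\mathbb P(\chi_k^2>t)$, times the ratio of its volume to that of the unit sphere of $\mathbb R^k$. The map $u\mapsto u^{\otimes3}$ is an embedding which multiplies lengths by $3^{1/2}$, so this ratio is $3^{(k-1)/2}$. ∎

For $k=1$ we recover $\chi^2_1$. For $k\ge2$, very small significance levels computed from $\chi^2_k$ are asymptotically too small, by a factor of about 1.7 for $k=2$, 5.2 for $k=4$ and 140 for $k=10$. The null law of $W$ is free of parameters, so exact critical values can in principle be simulated.

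### 5.2 Centred parameters

By a reparametrization we mean a homeomorphism from a neighbourhood of a point $(\xi,\Omega,0)$ onto an open subset of $\mathbb R^d$, where $d=k(k+5)/2$.

**Proposition 8.** *If $k\ge2$, no reparametrization makes the family differentiable in quadratic mean, with non-singular information, at a normal distribution.*

*Proof.* We may take the normal distribution to be $N_k(0,I)$. Suppose that such a reparametrization exists. Then Hellinger distance from this point is locally comparable to Euclidean distance in the new coordinates. Along a path having a one-sided score, the difference quotients of the new coordinates are therefore bounded. Passing to a convergent subsequence shows that the score lies in a fixed space of dimension $d$.

Normal paths give all Hermite polynomials of degrees 1 and 2 as scores. By (3), the path indexed by $\gamma$ gives $H_3(\theta^\top x)/6$ for every $\theta$, and these functions span all Hermite polynomials of degree 3. Thus $\binom{k+2}3\le k$, which forces $k=1$. ∎

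In particular, the centred parameters of Arellano-Valle & Azzalini (2008) cannot be regular in this sense at $\alpha=0$. The model itself has a conical singularity there, of the kind discussed by Drton (2009).

## 6 Inference in increasing dimension

### 6.1 The likelihood ratio and the MLE

Let $\hat u$ be the direction of $\Sigma^{1/2}\hat\eta$. When $\eta\ne0$, the quantity $\hat u^\top\theta$ is the correlation between $\hat\eta^\top y$ and $\eta^\top y$ for a new observation $y$.

**Theorem 9.** *Assume (R) and $k\to\infty$. The following limits hold in probability.*

*(a) $W/k\to\Lambda(\lambda)$.*

*(b) If $\lambda\ne\lambda_c$, then $\hat u^\top\theta\to q(\lambda)^{1/2}$.*

*(c) If $W_0$ is the profile likelihood ratio statistic for testing the true value of $\eta$, then $W_0/k\to\Lambda(\lambda)-\lambda^2$, and this limit exceeds 1.*

*Proof.* Part (a) follows from Theorem 6 and (K1).

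For (b), note that $\max U$ has a positive limit, so Proposition 4(b) gives $U(\hat u)=\max U+o_p(1)$. For fixed $s$,
$$\max_u\{U(u)+s(u^\top\theta)^3\}\ge\max U+s(\hat u^\top\theta)^3+o_p(1).$$
By (10) and (K1), it follows that
$$s(\hat u^\top\theta)^3\le\Lambda(|\lambda+s|)^{1/2}-\Lambda(\lambda)^{1/2}+o_p(1).$$
Let $s\to0$ from each side, and use (4).

For (c), the true $\eta$ corresponds to $u=\theta$ and $\beta=\lambda+o_p(1)$. Also $T(\theta)=O_p(k^{-1/2})$. Proposition 4(b) gives $2L^*/k\to\lambda^2$ at this point. For $\lambda\ge\lambda_c$,
$$\Lambda(\lambda)-\lambda^2=1+\frac{(4q-1)(1-q)}{3q}>1,\qquad q=q(\lambda).$$
Below $\lambda_c$ the difference is larger than at $\lambda_c$, since $\Lambda$ is constant there. ∎

Since $\chi^2_k/k\to1$, the $\chi^2_k$ test rejects normal data with probability tending to 1, however slowly $k$ grows. For the same reason, the usual profile likelihood region for $\eta$ has coverage tending to 0 for every finite $\lambda$. The transition in (b) is abrupt: the correlation jumps from 0 to $q_c^{1/2}\approx0.80$.

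### 6.2 Null fluctuations

For slowly growing $k$ we can also identify the fluctuations of $W$. They stay bounded, whereas those of $\chi^2_k$ are of order $k^{1/2}$.

**Proposition 10.** *Suppose that the data are normal, $k\to\infty$ and $k^{16}/n\to0$. With $v=(3-2q_c)/q_c\approx2.651$,*
$$\{W-\Lambda(0)k+v\log k\}/(2v)$$
*converges in law to a standard Gumbel variable plus a constant.*

*Proof.* By Proposition 4 and its proof, we may take $a=O(A)$ and $r$ bounded. Bounding moment arrays by their Euclidean norms gives $\sup_u|\mathbb D(u^\top x)^j|=O_p(k^{j/2}n^{-1/2})$.

In (7), expand $\rho(t)$ to degree 7, with remainder $O(t^8)$. The terms of degree $j=4,\dots,7$ contribute $O_p(n^{1/2}A^jk^{j/2})=o_p(1)$ to $L$. The remainders in $\rho$ and in Lemma 3 contribute $O_p(nA^8)=o_p(1)$. Moreover $n^{-1}\sum z_i^3=\mathbb DH_3(u^\top x)+O_p(k^2/n)$. Maximizing over $a$ and $u$ gives
$$W=\frac n6\max_u\{\mathbb DH_3(u^\top x)\}^2+o_p(1).$$

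Let $X$ be the vector of the $p=\binom{k+2}3$ orthonormal Hermite polynomials of degree 3 in $x$. The sublevel sets of the above maximum are convex sets for $n^{-1/2}\sum X_i$. By Bentkus (2003), the error of the normal approximation over convex sets is at most
$$Cp^{1/4}\,\mathbb E\|X\|^3n^{-1/2}=O(k^{21/4}n^{-1/2})=o(1).$$
Under that approximation the statistic is $kM_k(0)^2$. The result follows from (K3), because $\Lambda(0)^{1/2}/c_*=v$. ∎

### 6.3 Optimality

It remains to ask whether another method could do better. For the bounds below we give the statistician $\mu$, $\Sigma$ and $\gamma$, and draw $\theta$ uniformly from the sphere. The bounds then hold also for the least favourable direction, and when these parameters are unknown.

**Theorem 11.** *Assume (R) and $k\to\infty$.*

*(a) If $\lambda\ne\lambda_c$, every estimator $\tilde u$ with values in the unit sphere satisfies*
$$\limsup\mathbb E(\tilde u^\top\theta)^3\le q(\lambda)^{3/2}.$$
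*The MLE, with all parameters estimated, attains this bound.*

*(b) If $\lambda<\lambda_c$, the power of any test of normality, averaged over $\theta$, exceeds its size by at most $o(1)$.*

*(c) If $\lambda>\lambda_c$, the likelihood ratio test with exact critical value, at any fixed level in $(0,1)$, has power tending to 1.*

*Proof.* Part (c) and the attainment in (a) follow from Theorem 9.

For the bounds, we first expand the likelihood of $\theta$. The density $p_\gamma$ is skew-normal with location $-r_0$, squared scale $1+r_0^2$ and skewing factor $\Phi\{a_0(t+r_0)\}$, where $\gamma\sim\kappa_3a_0^3$. Its mean is 0, which gives
$$r_0=\frac{ba_0(1+r_0^2)}{\{1+a_0^2(1+r_0^2)\}^{1/2}}=ba_0+\tfrac12\kappa_3a_0^3+O(a_0^5).$$
Put $l=\log(p_\gamma/\phi)$. Then
$$l'(t)=a_0\rho'\{a_0(t+r_0)\}+ba_0-b^2a_0^2(t+r_0)-\frac{t+r_0}{1+r_0^2}+t .$$
The terms after the first sum to $-\frac12\kappa_3a_0^3+O\{a_0^4(1+|t|)\}$. By (5),
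$$l'(t)=\tfrac16\kappa_3a_0^3H_3'(t)+O\{a_0^4(1+|t|^3)\},\qquad|l'(t)|\le Ca_0^2(1+|t|).$$
Hence Lemma 2 applies to $l/\varepsilon-6^{-1/2}\lambda h_n$ with $\sigma=o(1)$ and $B=O(1/A)$. Also $\mathbb El(Z)=m(a_0,r_0)$, so (2) and Lemma 3 give
$$\mathbb El(u^\top x)=\gamma^2\{\tfrac16(u^\top\theta)^3-\tfrac1{12}+o(1)\}.$$
Together these show that
$$\mathbb E\sup_u\Big|k^{-1}\sum_il(u^\top x_i)-\lambda T(u)-\lambda^2(u^\top\theta)^3+\tfrac12\lambda^2\Big|\to0. \tag{12}$$

We now use the familiar device of Gaussian side information. Observe also the array $Y_s$ of (K2), with noise independent of the sample. Define
$$\Psi_n(s)=k^{-1}\mathbb E\log\int\exp\Big\{\sum_il(u^\top x_i)+(sk)^{1/2}\langle Y_s,u^{\otimes3}\rangle-\tfrac12sk\Big\}\mathrm du,$$
and let $\Psi^0_k(s)$ be the same expression without the sum.

Use (12), and then (9) conditionally on $(\theta,Y_s)$, with $\tau=\lambda$ and $\varphi$ the identity. For $\lambda=0$, (12) alone suffices. Since a sum of independent Gaussian cubic forms is again such a form, we obtain
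$$\Psi_n(s)-\Psi^0_k(\lambda^2+s)\to0. \tag{13}$$

The derivative of mutual information in a Gaussian channel, with respect to the signal-to-noise ratio, is half the minimum mean squared error (Guo *et al.*, 2005). In our notation,
$$2\Psi_n'(s)=\tilde Q_n(s)=\mathbb E\|\mathbb E(\theta^{\otimes3}\mid x_1,\dots,x_n,Y_s)\|^2,\qquad 2(\Psi^0_k)'(s)=Q_k(s).$$
Both functions are non-decreasing. Comparing increments over $[s,s+h]$ in (13) gives $\tilde Q_n(s)\le Q_k(\lambda^2+s+h)+o(1)$. By (K2), on letting $h\to0$,
$$\limsup\tilde Q_n(s)\le q\{(\lambda^2+s)^{1/2}\}^3\qquad(\lambda^2+s\ne\lambda_c^2). \tag{14}$$
By the Cauchy–Schwarz inequality, any estimator based on the sample and $Y_s$ has $\mathbb E(\tilde u^\top\theta)^3\le\tilde Q_n(s)^{1/2}$. Taking $s=0$ proves (a).

For (b), choose $s>0$ with $\lambda^2+s<\lambda_c^2$. Draw $u$ from the posterior distribution given the sample alone, and put $R=u^\top\theta$. The estimator $\tilde u=u\,\mathrm{sign}\langle Y_s,u^{\otimes3}\rangle$ has
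$$\mathbb E(\tilde u^\top\theta)^3=\mathbb E\big[|R|^3\{2\Phi((sk)^{1/2}|R|^3)-1\}\big].$$
This tends to 0 by (14), so $R\to0$ in probability.

We finish with a restricted second moment argument, in the spirit of Perry *et al.* (2020). Let $B_n=\int\exp\{\sum_il(u^\top x_i)\}\,\mathrm du$ be the likelihood ratio of the mixture over $\theta$ to the normal law. Let $B_n'$ be the same integral restricted to $|u^\top\theta|\le\delta$. All expectations below are under the mixture. Since $R\to0$, we have $B_n'/B_n\to1$ in probability.

The Hermite expansion (3) has no terms of degree 1 or 2. By orthogonality,
$$\mathbb E\{e^{l(u^\top x)}\mid\theta\}\le1+C\gamma^2|u^\top\theta|^3 .$$
Therefore
$$\mathbb EB_n'\le\int_{|u^\top\theta|\le\delta}e^{Ck|u^\top\theta|^3}\mathrm du .$$
For uniform $u$, the variable $u^\top\theta$ has density proportional to $(1-t^2)^{(k-3)/2}$. If $\delta$ is small, the last integral tends to 1, by dominated convergence after scaling $t$ by $k^{1/2}$.

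Hence there are events $\mathcal E_n$, of probability tending to 1, with $\mathbb E(B_n;\mathcal E_n)\le1+o(1)$. Since $\mathbb EB_n^{-1}=1$, the non-negative variable $B_n+B_n^{-1}-2$ has mean $o(1)$ on $\mathcal E_n$. So $B_n\to1$ in probability. The total variation distance between the mixture and the normal law is $\mathbb E(1-B_n^{-1})_+$, which therefore tends to 0. ∎

## 7 Further work

Three restrictions of the above results deserve attention.

First, they concern the global maximum of the likelihood. The limiting cubic form has exponentially many local maxima on average (Auffinger *et al.*, 2013), and we have not shown that any practical algorithm finds the MLE for large $k$.

Secondly, the first-order results hold for all $k=o(n)$, but the Gumbel limit is proved only for $k=o(n^{1/16})$. We do not expect this exponent to be sharp.

Finally, when $k/n$ has a positive limit the cubic approximation should no longer suffice. Proposition 1 then leads to a spherical perceptron model, for which the recent results of OpenAI (2026) and Chen & Mourrat (2026) offer a starting point.

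## Appendices

### Proof of Lemma 2

By (1), $\|w^\top\tilde x\|_p\le Cp^{1/2}\|w\|$. Put $D=f(w^\top\tilde x)-f(v^\top\tilde x)$ and $d=\|w-v\|$. Integrating $f'$ along the segment from $v$ to $w$ and using Hölder's inequality gives $\|D\|_4\le C\sigma d$ and $\|D\|_p\le C_KBpd$. For integers $p\ge2$ it follows that
$$\mathbb E|D|^p\le\|D\|_4^2\,(\mathbb E|D|^{2p-4})^{1/2}\le p!\,(C\sigma d)^2(C_KBd)^{p-2}.$$
By Bernstein's inequality, the expected maximum of $J\ge2$ increments of the process, each over a distance at most $d$, is at most
$$C_Kd\,\{\sigma(n^{-1}\log J)^{1/2}+Bn^{-1}\log J\}.$$
The ball of radius $K$ has $2^{-j}$-nets of logarithmic size at most $C_Kk(j+1)$. Chaining along these nets, starting at scale $\delta$, bounds the required expectation by
$$C_K(\sigma\varepsilon+B\varepsilon^2)\sum_{j\ge0:\ 2^{-j}\le2\delta}(j+1)2^{-j}\le C_K\delta^{1/2}(\sigma\varepsilon+B\varepsilon^2).\qquad∎$$

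### Proof of Lemma 3

The quantity $-m(a,r)$ is the Kullback–Leibler divergence from $\phi$ to the density $2\phi(t+r;1+r^2)\Phi\{a(t+r)\}$. It vanishes only when $a=r=0$.

The bound on the second derivative follows by continuity from its value $-1$ at the origin. Since $\partial m/\partial r=O(a)$ at $r=0$, the maximizer is $O(a)$. Putting $r=ay$ with $y$ bounded gives
$$m=-\tfrac12a^2(y-b)^2+a^4m_2(y)+a^6m_3(y)+O(a^8),$$
an expansion which may be differentiated in $y$. Here
$$m_2(y)=\frac{y^4}4-\frac{b^2y^2}2+\frac{\kappa_3y}2+\frac{\kappa_4}8,\qquad m_3(y)=-\frac{y^6}6+\frac{\kappa_3y^3}6+\frac{\kappa_4y^2}4+\frac{\kappa_5y}8+\frac{\kappa_6}{48}.$$
From $2\Phi(t)=1+b(t-t^3/6+t^5/40-\cdots)$ we obtain
$$\kappa_4=4b^2-6b^4,\qquad\kappa_5=3b-20b^3+24b^5,\qquad\kappa_6=-28b^2+120b^4-120b^6 .$$
Hence $m_2(b)=0$, $m_2'(b)=\kappa_3/2$ and $m_3(b)=-5\kappa_3^2/24$. The maximizer is therefore $y=b+\frac12\kappa_3a^2+O(a^4)$. At any such $y$,
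$$m=\big(\tfrac18-\tfrac5{24}\big)\kappa_3^2a^6+O(a^8)=-\tfrac1{12}\kappa_3^2a^6+O(a^8).\qquad∎$$

## References

Arellano-Valle, R. B. & Azzalini, A. (2008). The centred parametrization for the multivariate skew-normal distribution. *J. Multivariate Anal.* **99**, 1362–82.

Auffinger, A., Ben Arous, G. & Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* **66**, 165–201.

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* **12**, 171–8.

Azzalini, A. & Capitanio, A. (1999). Statistical applications of the multivariate skew-normal distribution. *J. Roy. Statist. Soc. B* **61**, 579–602. Full-length version: arXiv:0911.2093.

Baringhaus, L. & Henze, N. (1991). Limit distributions for measures of multivariate skewness and kurtosis based on projections. *J. Multivariate Anal.* **38**, 51–69.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113**, 385–402.

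Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34**, 2061–76.

Chen, H.-B. & Mourrat, J.-C. (2026). On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.

Chiogna, M. (2005). A note on the asymptotic distribution of the maximum likelihood estimator for the scalar skew-normal distribution. *Statist. Methods Appl.* **14**, 331–41.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37**, 979–1012.

Guo, D., Shamai, S. & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**, 1261–82.

Hallin, M. & Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. *Bernoulli* **20**, 1432–53.

Jagannath, A., Lopatto, P. & Miolane, L. (2020). Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* **30**, 1910–33.

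Kuriki, S. & Takemura, A. (2001). Tail probabilities of the maxima of multilinear forms and their applications. *Ann. Statist.* **29**, 328–71.

Lesieur, T., Miolane, L., Lelarge, M., Krzakala, F. & Zdeborová, L. (2017). Statistical and computational phase transitions in spiked tensor estimation. *Proc. IEEE Int. Symp. Inform. Theory*, 511–15.

Ley, C. & Paindaveine, D. (2010). On the singularity of multivariate skew-symmetric models. *J. Multivariate Anal.* **101**, 1434–44.

Malkovich, J. F. & Afifi, A. A. (1973). On tests for multivariate normality. *J. Amer. Statist. Assoc.* **68**, 176–9.

Montanari, A. & Richard, E. (2014). A statistical model for tensor PCA. *Adv. Neural Inform. Process. Syst.* **27**.

OpenAI (2026). The free energy of the spherical random perceptron. Preprint, github.com/openai/math.

Perry, A., Wein, A. S. & Bandeira, A. S. (2020). Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.* **56**, 230–64.

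Rotnitzky, A., Cox, D. R., Bottai, M. & Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6**, 243–84.

Subag, E. & Zeitouni, O. (2017). The extremal process of critical points of the pure $p$-spin spherical spin glass model. *Probab. Theory Related Fields* **168**, 773–820.

Sun, J. (1993). Tail probabilities of the maxima of Gaussian random fields. *Ann. Probab.* **21**, 34–71.
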